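# On choosing the whole kernel of a multivariate density estimate under uniform loss

Claude

*Autonomous unpublished manuscript*

The kernel estimate of a bounded density on $\mathbb R^d$ is studied when the whole kernel, and not only its window width, is free to vary. For an absolute integer $m$, the familiar bound
$$O\Big\{\Big(\frac{\log n}{n}\int K^2\Big)^{1/2}\Big\}$$
on the maximum random error is shown to hold simultaneously for the $m$-fold convolution powers of all kernels $K$ with $\int|K|\le1$ and $1\le\int K^2\le n/\log n$ whose support and Lipschitz constant are bounded by a fixed power of $n$. No further restriction is placed on their shape.

As a consequence, a single estimate has, for every Hölder continuous density, an expected uniform error asymptotically within a constant factor of that given by the best non-negative kernel for that density and sample size. The factor depends only on the dimension and the Hölder exponent. For no estimate is this ratio bounded at every uniformly continuous density.

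## 1. Introduction and summary of results

Suppose $X_1,\dots,X_n$, $n\ge2$, are independent observations from a bounded density $f$ on $\mathbb R^d$. For a bounded integrable function $K$ put
$$f_{n,K}(x)=n^{-1}\sum_{i=1}^nK(x-X_i),$$
so that $\mathbb Ef_{n,K}=K*f$. The window width is absorbed into $K$: the usual estimate has $K(x)=h^{-d}\delta(x/h)$ for a fixed $\delta$. We write $\|\cdot\|_\infty$ for the essential supremum and $K^{*m}$ for the convolution of $m$ copies of $K$.

Silverman [16] determined the maximum of the Gaussian process which has the covariance of the usual estimate. His result corresponds to a random error of size
$$\Big\{2n^{-1}\sup f\,\int K^2\,\log h^{-d}\Big\}^{1/2},\tag{1}$$
and in [17] he went on to ask how the smoothing should be chosen to make the uniform error small. The exact law for the multivariate estimate itself is in Giné and Guillou [6]. Einmahl and Mason [5] obtained a bound of the same order uniformly in $h$.

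Choices of $h$ from the data which compete with the best $h$ are due to Stone [18] in $L_2$ and to Devroye and Lugosi [4] in $L_1$. For the uniform norm, Lepski [14] selects a vector of window widths, together with an independence structure. Goldenshluger and Lepski [8] select, in white noise, from kernels indexed by a finite-dimensional parameter which may include a rotation. Maillard [15] gives an approach through models. All these results rest on a restriction on the size of the family searched, and Goldenshluger [7] has shown that arbitrary families of estimates cannot be combined efficiently in this norm.

Someone who knew $f$ would choose the entire function $K$, as Watson and Leadbetter [20] did for squared error. The question considered here is whether that choice can be matched from the data in the uniform norm. The closest earlier work known to me is that of Juditsky and Nemirovski [12], who adapt to an unknown filter in pointwise regression. Their price grows as a power of the ratio between the $\ell_2$ norm of the filter and that of the flat average over a cube containing its support. This ratio can be a power of $n$ for elongated or scattered kernels, and it does not appear below.

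Call $K$ *admissible* if it is Lipschitz and has compact support. Let $N(K)$ be the least integer $N\ge n$ such that

- (i) $K$ vanishes outside $[-N,N]^d$;
- (ii) $|K(x)-K(y)|\le N|x-y|$ for all $x$ and $y$.

Define
$$a_n(K)=n^{-1}\max\Big(1,\int K^2\Big)\log N(K),\qquad e_n(K,M)=\{Ma_n(K)\}^{1/2}+a_n(K).\tag{2}$$
For the usual estimate, with $\delta$ admissible and $h=n^{-\alpha}$, $0<\alpha<1/d$, the quantity $e_n(K,\sup f)$ has the order of (1).

There are four results.

**THEOREM A.** *There are an absolute integer $m$ and a constant $C$, depending only on $d$, with the following property. If $f\le M$ then, with probability at least $1-Cn^{-2}$,*
$$\|f_{n,K^{*m}}-K^{*m}*f\|_\infty\le C\,e_n(K,M)$$
*simultaneously for all admissible $K$ with $\int|K|\le1$.*

**THEOREM B.** *Suppose $M>0$ and $\Lambda\ge1$ are given, and $\mathcal A$ is any non-empty class of admissible kernels with $\int|K|\le\Lambda$. There is a choice $\hat K\in\mathcal A$, made from the data, such that for every density $f\le M$, with probability at least $1-Cn^{-2}$,*
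$$\|f_{n,\hat K^{*m}}-f\|_\infty\le C\Lambda^{2m}\inf_{K\in\mathcal A}\big\{\|K*f-f\|_\infty+e_n(K,M)\big\}.$$
*Here $m$ is as in Theorem A and $C$ depends only on $d$.*

For non-negative kernels the comparison can be made with the true risk, and the competing kernels need not be admissible. Let
$$R_n(f)=\inf_K\mathbb E\|f_{n,K}-f\|_\infty,$$
the infimum being over all bounded probability densities $K$.

**THEOREM C.** *There is a sequence of estimates $\hat f_n$, depending on the data alone, such that for every $\beta\in(0,1]$ and every density $f$ which is uniformly Hölder continuous on $\mathbb R^d$ with exponent $\beta$,*
$$\limsup_{n\to\infty}\frac{\mathbb E\|\hat f_n-f\|_\infty}{R_n(f)}\le C\beta^{-1/2},$$
*where $C$ depends only on $d$. Each $\hat f_n$ is a kernel estimate whose kernel is a probability density chosen from the data.*

**THEOREM D.** *For every sequence of estimates $\tilde f_n$ there is a continuous density $f$, vanishing outside $[0,1]^d$, such that*
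$$\limsup_{n\to\infty}\frac{\mathbb E\|\tilde f_n-f\|_\infty}{R_n(f)}=\infty.$$

*Note 1.* Theorem A is false with $m=1$. Suppose $f$ has compact support, and take $K(y)=\max_i(1-n^2|y+X_i|)_+$. Then $f_{n,K}(0)=1$, while $\int K$, $\|K*f\|_\infty$ and $e_n(K,M)$ all tend to zero. The theorem says that a bounded number of convolutions removes this freedom to fit the sample.

*Note 2.* One class $\mathcal A$ can contain the images of many kernels, including kernels of higher order, under all bandwidth matrices. It can also exploit structure which nobody has specified. For example, let $f$ be proportional to $g(x)\{1+\frac12\cos(\omega\cdot x)\}$, where $g$ is a fixed smooth density of compact support and $n\le|\omega|\le n^{10}$. If $\delta$ is a symmetric admissible density, the kernel $h^{-d}\delta(y/h)\{1+2\cos(\omega\cdot y)\}$ has bias $O\{h^2+(nh)^{-1}\}$. Theorem B, applied to all admissible kernels with $\int|K|\le3$, therefore gives the rate $(n^{-1}\log n)^{2/(d+4)}$.

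*Note 3.* The values of $m$ and $C$ given by the proof are enormous, and the rule is not a practical algorithm. I do not know whether $m=2$ suffices, or what the best dependence on $\beta$ is in Theorem C.

The proof of Theorem A uses additive combinatorics. A convolution either has a much smaller $L_2$ norm than its factors or has arithmetic structure, an alternative familiar from Bourgain and Gamburd [2]. Green [10] counted structured sets in order to control random Cayley graphs, and Alon and Pham [1] obtained covering results for sumsets for a similar purpose. Lemma 2 is a statement of that kind. The sampling steps are instances of Maurey's empirical method, which was applied to the Fourier series of a convolution by Croot, Łaba and Sisask [3].

The main new step is Lemma 4. There the remaining factors of a long convolution pay for the description of its structured part, so that no logarithm is lost. The selection rule in Theorem B is that of Goldenshluger and Lepski [8, 9].

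## 2. Proofs of Theorems

We begin on a finite group. Until the end of Proposition 1, $p$ is a prime, functions are real-valued on $\mathbb Z_p$, and norms and convolutions refer to counting measure. The letter $C$ denotes absolute constants, and $\mathbb E'$ denotes expectation over auxiliary random choices which are unrelated to the data. For $k\ge1$ let
$$\mathcal B(k)=\{\nu:\ \|\nu\|_1\le1,\ \|\nu\|_2^2\le1/k\}.$$
This class is stable under convolution with any function of $\ell_1$ norm at most one.

A *wave* is one of the at most $4p$ functions $\pm\cos(2\pi jx/p)$, $\pm\sin(2\pi jx/p)$. If $\nu_1,\nu_2\in\mathcal B(k)$, then Parseval's identity gives $p^{-1}\sum_j|\hat\nu_1(j)\hat\nu_2(j)|\le1/k$. By Fourier inversion there is therefore a random wave $w$ such that
$$\nu_1*\nu_2=(2/k)\,\mathbb E'w.\tag{3}$$

A *progression of rank $r$* is a set $\{x_0+l_1x_1+\dots+l_rx_r:0\le l_i<L_i\}$, the $l_i$ being integers. There are at most $p^{2r+1}$ such sets. Let $Q(T)$ be the number of solutions of $x_1+x_2=x_3+x_4$ in a set $T$. The first lemma combines two published theorems.

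**LEMMA 1.** *Suppose $L\ge2$, and $T\subset\mathbb Z_p$ is non-empty with $Q(T)\ge|T|^3/L$. Then there is a progression $P$ of rank at most $L^C$ such that $|P|\le\exp(L^C)|T|$ and $|P\cap T|\ge L^{-C}|T|$.*

*Proof.* The Balog–Szemerédi–Gowers theorem ([19], section 2.5) gives $T_1\subset T$ with $|T_1|\ge L^{-C}|T|$ and $|T_1+T_1|\le L^C|T_1|$.

By Theorem 1.1 of Green and Ruzsa [11], a finite subset of an abelian group with $|T_1+T_1|\le L_1|T_1|$, $L_1\ge2$, lies in the sum of a subgroup and a progression of rank at most $L_1^C$, and this sum has at most $\exp(L_1^C)|T_1|$ elements. The only subgroups of $\mathbb Z_p$ are $\{0\}$ and $\mathbb Z_p$, and the latter is a progression of rank one. ∎

The next lemma shows that most of the large values of a convolution can be enclosed in a set taken from a short list.

**LEMMA 2.** *There is an absolute integer $b\ge3$ with the following property. For $k\ge1$ and integer $D\ge2$ there is a family $\mathcal S(k,D)$ of at most $p^{D^b}$ sets, each with at most $7Dk$ elements, such that whenever $\nu_1,\nu_2\in\mathcal B(k)$,*
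$$(\nu_1*\nu_2)1_{S^c}\in\mathcal B(Dk)\quad\text{for some }S\in\mathcal S(k,D).$$

*Proof.* Put $F=\nu_1*\nu_2$, so that $\|F\|_1\le1$ and $\|F\|_\infty\le1/k$. Let
$$T=\{x:|F(x)|\ge1/(2Dk)\}.$$
Then $|T|\le2Dk$, and the sum of $F^2$ off $T$ is at most $1/(2Dk)$. It is therefore enough that
$$|T\setminus S|\le k/(2D).\tag{4}$$

We first cover most of $T$ by progressions. Suppose $T'\subset T$ and $|T'|\ge k/(4D)$. Apply Hölder's inequality to the Fourier transforms, with exponents $2,4,4$, noting that the transform of $|\nu_2|$ is bounded by one. This gives
$$\frac1{8D^2}\le\sum_{x\in T'}(|\nu_1|*|\nu_2|)(x)\le k^{-1/2}\,k^{-1/4}\,Q(T')^{1/4}.$$
Since $k\ge|T'|/(2D)$, it follows that
$$Q(T')\ge2^{-15}D^{-11}|T'|^3\ge D^{-26}|T'|^3.$$
By Lemma 1, a progression of rank at most $D^C$ and size at most $\exp(D^C)k$ contains at least $D^{-C}k$ points of $T'$.

Start with $T'=T$ and remove such progressions until fewer than $k/(4D)$ points remain. For a suitable absolute integer power $H$ of $D$, we obtain a union $U$ of at most $H$ progressions of rank at most $H$ such that
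$$|U|\le e^Hk,\qquad|T\setminus U|\le k/(4D).\tag{5}$$

The set $U$ is too large, and we now cut it down. Let $\tilde F$ be $2/k$ times the mean of $r$ independent copies of the wave in (3), where
$$r=\lceil288D^2\{H+\log(8D)\}\rceil.$$
Call $x$ *bad* if $|\tilde F(x)-F(x)|>1/(6Dk)$. By Hoeffding's inequality, a given point is bad with probability at most
$$2\exp\{-r/(288D^2)\}\le e^{-H}/(4D).$$
Fix a realization for which $U$ contains at most $k/(4D)$ bad points, and put
$$S=\{x\in U:|\tilde F(x)|\ge1/(3Dk)\}.\tag{6}$$

Every point of $T\cap U$ which is not bad lies in $S$, so (5) gives (4). Every point of $S$ which is not bad has $|F|\ge1/(6Dk)$, so $|S|\le7Dk$.

Let $\mathcal S(k,D)$ consist of all sets of the form (6) which have at most $7Dk$ elements. Counting the choices of progressions and waves, their number is at most $(p^{2H+1}+1)^H(4p)^r$. This is at most $p^{D^b}$ for a large absolute $b$. ∎

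From now on put
$$J=3b,\qquad m=2^{J+3},\qquad s_t=2^{bt}\quad(t\ge0).$$
Let $\Phi(k,D)$ consist of the zero function and all translates of the functions
$$2(D^jk)^{-1}w1_S,\qquad0\le j<J,\quad S\in\mathcal S(D^jk,D),\quad w\text{ a wave}.$$
This set is closed under change of sign. For all its members $\phi$,
$$\|\phi\|_1\le14D,\qquad\|\phi\|_2^2\le28D/k,\qquad\text{and}\qquad|\Phi(k,D)|\le p^{CD^b}.\tag{7}$$

**LEMMA 3.** *Suppose $A$ is a convolution of $2^J$ members of $\mathcal B(k)$. For each integer $D\ge2$ we can write $A=A'+A''$, where $A'\in\mathcal B(D^Jk)$ and $2^{-J}A''$ lies in the convex hull of $\Phi(k,D)$.*

*Proof.* Group the factors in pairs, with convolutions $F_1,\dots,F_l$, where $l=2^{J-1}$. By Lemma 2, $F_i=F_i'+F_i1_{S_i}$ with $F_i'\in\mathcal B(Dk)$. Replacing the factors one at a time gives
$$A=F_1'*\dots*F_l'+\sum_{i=1}^l(F_i1_{S_i})*\sigma_i,\qquad\|\sigma_i\|_1\le1.$$
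By (3), $F_i1_{S_i}$ lies in the convex hull of $\Phi(k,D)$. So does its convolution with $\sigma_i$, because the hull is symmetric and invariant under translation.

Repeat the argument on $F_1'*\dots*F_l'$, with $Dk$ in place of $k$, and continue. After $J$ stages a single member of $\mathcal B(D^Jk)$ remains, and fewer than $2^J$ terms have been removed. ∎

We now use Lemma 3 for all dyadic values of $D$ at once.

**LEMMA 4.** *For each $k\ge1$ there are finite sets of functions $\Psi_1,\Psi_2,\dots$, with*
$$|\Psi_t|\le p^{Cs_t},\qquad\|\psi\|_1\le C2^t\quad(\psi\in\Psi_t),\tag{8}$$
*such that every convolution of $m/2$ members of $\mathcal B(k)$ can be written as $\sum_{t\ge1}\mathbb E'\psi_t$, where $\psi_t$ is a random member of $\Psi_t$ and*
$$\mathbb E'\|\psi_t\|_2\le C2^ts_t^{-3/2}k^{-1/2}.\tag{9}$$

*Proof.* Write the convolution as $A_1*A_2*A_3*A_4$, where each $A_i$ has $2^J$ factors. For $t\ge1$, Lemma 3 with $D=2^t$ gives
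$$A_i=A'_{i,t}+A''_{i,t},\qquad A'_{i,t}\in\mathcal B(s_t^3k).$$
Put $A'_{i,0}=A_i$ and $A''_{i,0}=0$. Write $\Phi_t=\Phi(k,2^t)$ and $\Phi_0=\{0\}$.

Let $\Pi_t=A'_{1,t}*\dots*A'_{4,t}$. Since $\|\Pi_t\|_2\to0$, the convolution equals $\sum_{t\ge1}(\Pi_{t-1}-\Pi_t)$. Change the four factors one at a time, and use
$$A'_{i,t-1}-A'_{i,t}=A''_{i,t}-A''_{i,t-1}.$$
This expresses $\Pi_{t-1}-\Pi_t$ as a sum of eight terms of the form
$$2^J(\mathbb E'\phi)*\sigma_1*\sigma_2*\sigma_3,\tag{10}$$
where $\phi$ is a random member of $\Phi_{t-1}\cup\Phi_t$ and $\sigma_1,\sigma_2,\sigma_3\in\mathcal B(s_{t-1}^3k)$.

Given $\sigma$ with $\|\sigma\|_1\le1$, consider the random function which equals $\operatorname{sgn}\sigma(y)\,1_{\{y\}}$ with probability $|\sigma(y)|$, for each $y$, and is zero with the remaining probability. Let $\tilde\sigma$ be the mean of $s_t$ independent copies. Then $\mathbb E'\tilde\sigma=\sigma$ and $\|\tilde\sigma\|_1\le1$. Moreover $\tilde\sigma$ takes its values in a set of at most $(2p+1)^{s_t}$ functions which does not depend on $\sigma$. For any fixed $g$, separating the mean from the variance gives
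$$\mathbb E'\|g*\tilde\sigma\|_2^2\le\|g*\sigma\|_2^2+s_t^{-1}\|g\|_2^2\le\|g\|_1^2\|\sigma\|_2^2+s_t^{-1}\|g\|_2^2.\tag{11}$$

Choose one of the eight terms (10) uniformly at random. Then draw $\phi,\tilde\sigma_1,\tilde\sigma_2,\tilde\sigma_3$ independently, and put
$$\psi_t=2^{J+3}\phi*\tilde\sigma_1*\tilde\sigma_2*\tilde\sigma_3.$$
We have $\mathbb E'\psi_t=\Pi_{t-1}-\Pi_t$. By (7), the set $\Psi_t$ of all functions of this form satisfies (8). Three applications of (11), followed by (7), give
$$\mathbb E'\|\psi_t\|_2^2\le C\Big(\frac{4^t}{s_{t-1}^3k}+\frac{2^t}{s_t^3k}\Big).$$
Since $s_t/s_{t-1}=2^b$ is an absolute constant, (9) follows. ∎

The discrete form of Theorem A can now be proved.

**PROPOSITION 1.** *Suppose $Y_1,\dots,Y_n$ are independent and identically distributed in $\mathbb Z_p\cup\{\infty\}$, with $\operatorname{pr}(Y_1=y)\le\mu$ for $y\in\mathbb Z_p$. For such $y$ put*
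$$\xi(y)=n^{-1}\#\{i:Y_i=y\}-\operatorname{pr}(Y_1=y).$$
*For each $k\ge1$, with probability at least $1-p^{-3}$,*
$$\sup_{\nu_1,\dots,\nu_m\in\mathcal B(k)}\|\nu_1*\dots*\nu_m*\xi\|_\infty\le C\Big\{\Big(\frac{\mu\log p}{nk}\Big)^{1/2}+\frac{\log p}{nk}\Big\}.$$

*Proof.* For fixed $g$, $x$ and $u>0$, Bernstein's inequality gives
$$|g*\xi(x)|\le(2\mu u/n)^{1/2}\|g\|_2+(2u/n)\|g\|_\infty$$
except with probability $2e^{-u}$.

Apply this for all $x$ and all $g=\psi*\psi'$ with $\psi\in\Psi_t$, $\psi'\in\Psi_{t'}$ and $t'\le t$, taking $u$ to be a large absolute multiple of $s_t\log p$. By (8), the exceptional probabilities sum to at most $p^{-3}$. Outside the exceptional event we have, for all these pairs,
$$\|\psi*\psi'*\xi\|_\infty\le C\Big(\frac{\mu s_t\log p}n\Big)^{1/2}\|\psi\|_2\|\psi'\|_1+C\,\frac{s_t\log p}n\,\|\psi\|_2\|\psi'\|_2.\tag{12}$$

Fix a sample for which (12) holds, and take any $\nu_1,\dots,\nu_m\in\mathcal B(k)$. Expand the two halves of the convolution by Lemma 4, with independent auxiliary choices. The series converge absolutely by (9), so
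$$\nu_1*\dots*\nu_m*\xi=\sum_{t,t'\ge1}\mathbb E'(\psi_t*\psi'_{t'}*\xi).$$
By (8), (9) and (12), a term whose larger index is $t$ has supremum norm at most
$$C\,\frac{4^t}{s_t}\Big(\frac{\mu\log p}{nk}\Big)^{1/2}+C\,\frac{2^t}{s_t^{1/2}}\,\frac{\log p}{nk}.$$
There are fewer than $2t$ such terms, and $s_t\ge8^t$. Summing over $t$ completes the proof. ∎

We return to $\mathbb R^d$. Unless otherwise stated, constants $C$ may now depend on $d$.

*Proof of Theorem A.* Fix an integer $N\ge n$. We treat the kernels with $N(K)=N$, with exceptional probability at most $CN^{-3}$. Summing over $N$ will then give the theorem.

Let $\tau=N^{-3}$, and let $[x]\in\mathbb Z^d$ be the index $z$ of the cell $\tau(z+[0,1)^d)$ which contains $x$. Define
$$\nu(z)=\int_{[y]=z}K(y)\,dy,\qquad\xi(z)=n^{-1}\#\{i:[X_i]=z\}-\operatorname{pr}([X_1]=z).$$
Conditions (i) and (ii) give $|K|\le N^2$, and hence $\int K^2\le N^2$. Let $V$ be the least power of two which is at least $\max(1,\int K^2)$, and put $k=\tau^{-d}/V$. Then $k\ge1$, there are at most $CN$ possible values of $V$, and
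$$\|\nu\|_1\le1,\qquad\|\nu\|_2^2\le1/k.$$
Also $\nu$ vanishes outside $[-N^4,N^4]^d$.

Both $K^{*m}(x-y)$ and $\tau^{-d}\nu^{*m}([x]-[y])$ are integrals with respect to $\prod_{j=2}^mK(y_j)\,dy_j$, a measure of total variation at most one. The first integrand is $K(x-y-\sum y_j)$. The second is the mean of $K$ over a cell within distance $C\tau$ of the same point. By (ii) they differ by at most $CN\tau$, and so
$$\big|f_{n,K^{*m}}(x)-K^{*m}*f(x)-\tau^{-d}(\nu^{*m}*\xi)([x])\big|\le CN^{-2}\le Ca_n(K).\tag{13}$$

Partition $\mathbb Z^d$ into a grid of cubes $I$ of side $N^4$. Let $I^+$ be the cube obtained by extending $I$ by $mN^4$ on every side. On $I$, the function $\nu^{*m}*\xi$ involves only the values of $\xi$ on $I^+$. Each point belongs to at most $C$ of the cubes $I^+$. Call $I$ *light* if $\operatorname{pr}([X_1]\in I^+)<N^{-5}$, and *heavy* otherwise.

The probability that $I^+$ contains two observations for some light $I$ is at most $Cn^2N^{-5}\le CN^{-3}$. If this does not happen, then $\sum_{I^+}|\xi|\le2/n$ for all light $I$. Since $\|\nu^{*m}\|_\infty\le1/k$, on every light cube we then have
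$$\tau^{-d}|\nu^{*m}*\xi|\le2V/n.\tag{14}$$

There are at most $CN^5$ heavy cubes. Let $B=(2m+3)N^4$, and choose a prime $p$ with $B^d<p\le2B^d$. The homomorphism
$$\pi(z)=\sum_{j=1}^dB^{j-1}z_j\pmod p$$
is one-to-one on the lattice cube $[-(m+1)N^4,(m+1)N^4]^d$ and on its translates. This cube contains the supports of $\nu$ and $\nu^{*m}$, and also the set $I-I^+$. Consequently, carrying $\nu$ and $\xi1_{I^+}$ to $\mathbb Z_p$ by $\pi$ preserves the norms of $\nu$ and the values of $\nu^{*m}*\xi$ on $I$.

Apply Proposition 1 with $\mu=M\tau^d$, taking $Y_i=\pi([X_i])$ if $[X_i]\in I^+$ and $Y_i=\infty$ otherwise. Since $\log p\le C\log N$, we obtain on $I$
$$\tau^{-d}|\nu^{*m}*\xi|\le C\Big\{\Big(\frac{MV\log N}n\Big)^{1/2}+\frac{V\log N}n\Big\}\tag{15}$$
for all the kernels with the given $V$. The exceptional probabilities, summed over heavy cubes and values of $V$, are at most $CN^6p^{-3}\le CN^{-3}$. Combining (13), (14) and (15) proves the theorem. ∎

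*Proof of Theorem B.* For each $N$, take a countable uniformly dense subset of $\{K\in\mathcal A:N(K)=N\}$, and enumerate the union $\mathcal A_0$ of these subsets. The infimum in the theorem is unchanged if $\mathcal A$ is replaced by $\mathcal A_0$.

Write $\Gamma=\Lambda^m$, and let $G$, $G'$, $\hat G$ be the $m$-fold convolution powers of $K$, $K'$, $\hat K$. Put $\operatorname{pen}(K)=C\Gamma e_n(K,M)$, with the constant of Theorem A. Applying that theorem to $K/\Lambda$ shows that, with probability at least $1-Cn^{-2}$,
$$\|f_{n,G}-G*f\|_\infty\le\operatorname{pen}(K)\quad\text{for all }K\in\mathcal A_0.\tag{16}$$
Define
$$\Delta(K)=\sup_{K'\in\mathcal A_0}\big\{\|f_{n,G'}-f_{n,G*G'}\|_\infty-(1+\Gamma)\operatorname{pen}(K')\big\}_+.$$
Let $\hat K$ be the first member of $\mathcal A_0$ at which $\Delta+(1+\Gamma)\operatorname{pen}$ is at most its infimum plus $1/n$.

Suppose (16) holds. With $Z'=f_{n,G'}-G'*f$ we have
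$$f_{n,G'}-f_{n,G*G'}=G'*(f-G*f)+Z'-G*Z',$$
and therefore $\Delta(K)\le\Gamma\|G*f-f\|_\infty$. Comparing both $f_{n,\hat G}$ and $f_{n,G}$ with $f_{n,G*\hat G}$ gives
$$\begin{aligned}\|f_{n,\hat G}-f_{n,G}\|_\infty&\le\Delta(K)+\Delta(\hat K)+(1+\Gamma)\{\operatorname{pen}(K)+\operatorname{pen}(\hat K)\}\\&\le2\Delta(K)+2(1+\Gamma)\operatorname{pen}(K)+1/n.\end{aligned}$$
Hence, for every $K\in\mathcal A_0$,
$$\|f_{n,\hat G}-f\|_\infty\le(1+2\Gamma)\|G*f-f\|_\infty+(3+2\Gamma)\operatorname{pen}(K)+1/n.\tag{17}$$

Finally, $G*f-f=\sum_{j=0}^{m-1}K^{*j}*(K*f-f)$, which has norm at most $m\Gamma\|K*f-f\|_\infty$. Since $1/n\le2a_n(K)$, the theorem follows. ∎

To pass to the true risk, we need a lower bound for the error of a non-negative kernel of arbitrary shape. As in Proposition 1 of [16], a second moment is controlled by integrating an autocorrelation. Here the second moment is that of a likelihood ratio.

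**PROPOSITION 2.** *Suppose $f$ is uniformly continuous with maximum $M$. There are $n_0$, $r_0>0$ and a bounded set $\Omega$, depending only on $f$, with the following property. Suppose $n\ge n_0$, and $K$ is a bounded probability density with*
$$R=\mathbb E\|f_{n,K}-f\|_\infty\le r_0.$$
*Then there is a probability density $K_0$, vanishing outside $\Omega$, such that*
$$M\int|K-K_0|\le CR,\qquad\frac{M\log n}n\max\Big(n^{1/6},\int K_0^2\Big)\le CR^2,\tag{18}$$
*where $C$ is absolute.*

*Proof.* Put $W=\|f_{n,K}-K*f\|_\infty$. By Jensen's inequality $\|K*f-f\|_\infty\le R$, and so $\mathbb EW\le2R$.

The density $f$ tends to zero at infinity. Choose $z$ with $f(z)=M$, and let $\Omega=\{y:f(z-y)>M/2\}$, a bounded set. Evaluating the bias at $z$ gives
$$M\int_{\Omega^c}K\le2R.\tag{19}$$
By uniform continuity there is a cube $I$ about $z$ such that $f(x-y)\ge M/4$ for $x\in I$ and $y\in\Omega$. Put
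$$\lambda_0=n^{1/6},\qquad q=\tfrac17\log n,\qquad U=\{y\in\Omega:K(y)>\lambda_0\},$$
so that $\operatorname{Leb}(U)\le1/\lambda_0$. Take $n_0$ so large that $\lambda_0\ge8M$ and $e^q\le\lambda_0\operatorname{Leb}(I)$. We first show that
$$M\int\theta K\le CR\quad\text{whenever }0\le\theta\le1_U\text{ and }nM\int\theta^2\le q.\tag{20}$$

*Proof of (20).* We may suppose $\operatorname{Leb}(U)>0$. For $x\in I$, write $\theta_x(y)=\theta(x-y)$ and
$$L_x=\prod_{i=1}^n\Big\{1+\theta_x(X_i)-\int\theta_xf\Big\}.$$
The factors are non-negative and have mean one. Let $\bar L$ be the average of $L_x$ over $I$. We have
$$\mathbb EL_xL_{x'}\le\exp\alpha(x,x'),\qquad\text{where }\alpha(x,x')=nM\int\theta_x\theta_{x'}.$$
Now $0\le\alpha\le q$, and by the Cauchy–Schwarz inequality
$$\int\alpha(x,x')\,dx'=nM\Big(\int\theta\Big)^2\le q/\lambda_0.$$
Since $e^\alpha\le1+\alpha e^q/q$ on $[0,q]$, it follows that $\mathbb E\bar L^2\le2$.

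On the other hand, $K>8M$ on $U$. Hence, for $x\in I$,
$$\begin{aligned}\mathbb E\big[L_x\{f_{n,K}(x)-K*f(x)\}\big]&=\int\theta(y)K(y)f(x-y)\,dy-K*f(x)\int\theta_xf\\&\ge\frac M4\int\theta K-M^2\int\theta\ \ge\ \frac M8\int\theta K.\end{aligned}$$
Averaging over $x$ gives
$$\frac M8\int\theta K\le\mathbb E(\bar LW)\le(2\,\mathbb EW^2)^{1/2}.\tag{21}$$

For independent centred random vectors $Z_i$, the Hoffmann-Jørgensen moment inequality ([13], chapter 6) states that
$$\Big(\mathbb E\big\|\sum Z_i\big\|^2\Big)^{1/2}\le C\Big\{\mathbb E\big\|\sum Z_i\big\|+\big(\mathbb E\max_i\|Z_i\|^2\big)^{1/2}\Big\}.$$
It applies here because the essential supremum norm is determined by the countably many averages over rational cubes. Take $Z_i=n^{-1}\{K(\cdot-X_i)-K*f\}$. Then $\|Z_i\|_\infty\le\|K\|_\infty/n$, while Jensen's inequality gives
$$\mathbb EW\ge\mathbb E\|Z_1\|_\infty\ge(\|K\|_\infty-M)/n\ge\|K\|_\infty/(2n).$$
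Thus $(\mathbb EW^2)^{1/2}\le C\,\mathbb EW\le CR$, and (21) proves (20).

We now construct $K_0$. If $\operatorname{Leb}(U)\le q/(nM)$, take $\lambda=0$ and $\theta=1_U$. Otherwise take $\theta=1_U\min(1,K/\lambda)$, where $\lambda>0$ is chosen so that $nM\int\theta^2=q$. Define
$$K_1=K1_{U\cap\{K\le\lambda\}},\qquad K_2=K1_{\Omega\setminus U}.$$
Since $\theta=1$ on $U\cap\{K>\lambda\}$, (19) and (20) give
$$M\int(K-K_1-K_2)\le CR.\tag{22}$$
If $\lambda=0$ then $K_1=0$. If $\lambda>0$ then $K_1\le\lambda\theta\le K$, so that $\|K_1\|_2\|\theta\|_2\le\int\theta K$. In both cases, by (20),
$$\frac{M\log n}n\int K_1^2\le CR^2.\tag{23}$$

We have $\int K_2^2\le\lambda_0$, and we claim that
$$Mn^{-1}\lambda_0\log n\le CR^2.\tag{24}$$
If $r_0$ is small, (22) implies $\int(K_1+K_2)\ge\frac34$. If $\int K_1\ge\frac12$, then $\int K_1^2\ge\lambda_0/2$, and (24) follows from (23).

Otherwise $\int K_2\ge\frac14$. Since $K_2\le\lambda_0$, the kernel then has mass at least $\frac18$ outside the cube of volume $1/(8\lambda_0)$ centred at the origin, and hence on $\{|y|\ge1/(16\lambda_0)\}$. The function $y\mapsto\|f(\cdot-y)-f\|_2$ is subadditive and has a positive limit at infinity. It is therefore at least $c_f\min(1,|y|)$ for some $c_f>0$. Consequently
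$$R\ge\int(f-K*f)f=\frac12\int K(y)\|f(\cdot-y)-f\|_2^2\,dy\ge c_f'\,n^{-1/3}$$
with $c_f'>0$. This gives (24) if $n_0$ is large enough.

Take $K_0=(K_1+K_2)/\int(K_1+K_2)$. Then (18) follows from (22), (23) and (24). ∎

*Proof of Theorem C.* Fix a Lipschitz probability density $\varphi$ which vanishes outside the unit ball, and write $\varphi_h(x)=h^{-d}\varphi(x/h)$. Let $f_n^0$ be the estimate with kernel $\varphi_h^{*m}$, where $h=n^{-1/(2d)}$, and put $\hat M=2\|f_n^0\|_\infty$.

Let $\hat f_n$ be given by the rule of Theorem B, with $\Lambda=1$, with $\hat M$ in place of $M$, and with $\mathcal A$ the class of admissible probability densities for which $\int K^2\le n$.

Suppose $f$ is Hölder continuous with exponent $\beta$ and has maximum $M$. On the event of Theorem A, $\|f_n^0-f\|_\infty$ is bounded by a non-random sequence tending to zero. Off that event, the errors of $f_n^0$ and $\hat f_n$ are $O(n)$, and so contribute $O(1/n)$ to their risks. It follows that $R_n(f)\to0$. It also follows that, for large $n$, we have $M\le\hat M\le3M$ on the event, so that (16) and (17) hold with the estimated penalty. Therefore
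$$\mathbb E\|\hat f_n-f\|_\infty\le C\inf_{K\in\mathcal A}\{\|K*f-f\|_\infty+e_n(K,M)\}+O(1/n).\tag{25}$$

By (18), $nR_n(f)\to\infty$. For large $n$, choose a kernel $K$ with risk $R\le2R_n(f)$, and take $K_0$ from Proposition 2. Put $K_3=K_0*\varphi_\epsilon$, where $\epsilon=n^{-1/\beta}$.

The kernel $K_3$ vanishes outside a fixed bounded set and has Lipschitz constant at most $C\epsilon^{-d-1}$. Also $\int K_3^2\le\int K_0^2$. Hence, for large $n$, $K_3\in\mathcal A$ and $\log N(K_3)\le C\beta^{-1}\log n$. By (18) and the Hölder condition,
$$\|K_3*f-f\|_\infty\le R+M\int|K-K_0|+O(\epsilon^\beta)\le CR+O(1/n)$$
and
$$e_n(K_3,M)\le C\beta^{-1/2}R+O(R^2).$$
The $O$ terms may depend on $f$ and $\beta$, but all of them are $o\{R_n(f)\}$. Substitution in (25) completes the proof. ∎

*Proof of Theorem D.* Let $\mathcal F$ be the space of continuous densities vanishing outside $[0,1]^d$. It is complete in the uniform metric, and its infinitely differentiable members are dense. Put
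$$O_j=\{f\in\mathcal F:\ \mathbb E_f\|\tilde f_n-f\|_\infty>jR_n(f)\text{ for some }n\ge j\}.$$
The risk of $\tilde f_n$ is lower semicontinuous in $f$, being the supremum of the continuous functions obtained by truncating the loss. The function $R_n$ is an infimum of continuous functions. Thus $O_j$ is open, and by Baire's theorem it suffices to show that it is dense.

Fix a smooth $g\in\mathcal F$ and $0<A<1$. Let $g_\omega$ be the density proportional to $g(x)(1+A\cos\omega x_1)$. As $\omega\to\infty$,
$$\|g_\omega-g\|_\infty\to3\eta,\qquad\text{where }\eta=\tfrac13A\max g.$$

Let $\gamma_h$ be the centred normal density with covariance $h^2$ times the identity. For an integer $r\ge2$, let $K$ be the probability density proportional to
$$\gamma_h(y)\sum_{|l|<r}(1-|l|/r)e^{il\omega y_1}.$$
The sum is Fejér's kernel, and so is non-negative. By Fourier inversion, with hats now denoting Fourier transforms,
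$$R_n(g_\omega)\le\int|1-\hat K|\,|\hat g_\omega|+n^{-1/2}\int|\hat K|.$$

The function $\hat K$ is a combination of translates of $\hat\gamma_h$ by multiples of $\omega$ along the first axis. Similarly $\hat g_\omega$ is a combination of translates of $\hat g$ by $0$ and $\pm\omega$. Both normalizing constants tend to one as $\omega\to\infty$, so dominated convergence gives
$$\limsup_{\omega\to\infty}R_n(g_\omega)\le C_g\big(h^2+r^{-1}+rh^{-d}n^{-1/2}\big).$$
Choose $h$ and $r$, and then $n\ge j$, so that both this bound and $R_n(g)$ are less than $\eta/(3j)$.

Let $\mathcal E$ be the set of samples for which $\|\tilde f_n-g\|_\infty\le\eta$. If $\operatorname{pr}_g(\mathcal E)\le\frac12$, then the risk at $g$ is at least $\eta/2$, and $g\in O_j$.

Otherwise, the Riemann–Lebesgue lemma on $\mathbb R^{nd}$ shows that
$$\operatorname{pr}_{g_\omega}(\mathcal E)\to\operatorname{pr}_g(\mathcal E)>\tfrac12\quad\text{as }\omega\to\infty.$$
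For large $\omega$ we have $\|\tilde f_n-g_\omega\|_\infty\ge\eta$ on $\mathcal E$, and so $g_\omega\in O_j$. Since $A$ may be arbitrarily small, $O_j$ is dense. ∎

## REFERENCES

[1] Alon, N. and Pham, H. T. Random Cayley graphs and random sumsets. Preprint (2025).

[2] Bourgain, J. and Gamburd, A. Uniform expansion bounds for Cayley graphs of $SL_2(\mathbb F_p)$. *Ann. of Math.* **167** (2008), 625–642.

[3] Croot, E., Łaba, I. and Sisask, O. Arithmetic progressions in sumsets and $L^p$-almost-periodicity. *Combin. Probab. Comput.* **22** (2013), 351–365.

[4] Devroye, L. and Lugosi, G. A universally acceptable smoothing factor for kernel density estimates. *Ann. Statist.* **24** (1996), 2499–2512.

[5] Einmahl, U. and Mason, D. M. Uniform in bandwidth consistency of kernel-type function estimators. *Ann. Statist.* **33** (2005), 1380–1403.

[6] Giné, E. and Guillou, A. Rates of strong uniform consistency for multivariate kernel density estimators. *Ann. Inst. H. Poincaré Probab. Statist.* **38** (2002), 907–921.

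[7] Goldenshluger, A. A universal procedure for aggregating estimators. *Ann. Statist.* **37** (2009), 542–568.

[8] Goldenshluger, A. and Lepski, O. Structural adaptation via $\mathbb L_p$-norm oracle inequalities. *Probab. Theory Related Fields* **143** (2009), 41–71.

[9] Goldenshluger, A. and Lepski, O. Bandwidth selection in kernel density estimation: oracle inequalities and adaptive minimax optimality. *Ann. Statist.* **39** (2011), 1608–1632.

[10] Green, B. Counting sets with small sumset, and the clique number of random Cayley graphs. *Combinatorica* **25** (2005), 307–326.

[11] Green, B. and Ruzsa, I. Z. Freiman's theorem in an arbitrary abelian group. *J. London Math. Soc.* **75** (2007), 163–175.

[12] Juditsky, A. and Nemirovski, A. Nonparametric denoising of signals with unknown local structure, I: oracle inequalities. *Appl. Comput. Harmon. Anal.* **27** (2009), 157–179.

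[13] Ledoux, M. and Talagrand, M. *Probability in Banach spaces.* (Berlin: Springer, 1991.)

[14] Lepski, O. Multivariate density estimation under sup-norm loss: oracle approach, adaptation and independence structure. *Ann. Statist.* **41** (2013), 1005–1034.

[15] Maillard, G. A model-based approach to density estimation in sup-norm. arXiv:2506.20239 (2025).

[16] Silverman, B. W. On a Gaussian process related to multivariate probability density estimation. *Math. Proc. Cambridge Philos. Soc.* **80** (1976), 135–144.

[17] Silverman, B. W. Choosing the window width when estimating a density. *Biometrika* **65** (1978), 1–11.

[18] Stone, C. J. An asymptotically optimal window selection rule for kernel density estimates. *Ann. Statist.* **12** (1984), 1285–1297.

[19] Tao, T. and Vu, V. H. *Additive combinatorics.* (Cambridge University Press, 2006.)

[20] Watson, G. S. and Leadbetter, M. R. On the estimation of the probability density, I. *Ann. Math. Statist.* **34** (1963), 480–491.
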